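# Sharp Thresholds for Probabilistic Predictors of Equivalence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vembu, Gärtner and Boley approximate the partition function of a structured predictor from uniform samples. Their cost is governed by $\exp(2BR)$, where $B$ bounds the parameters and $R$ the features, so it is polynomial for $BR=O(\ln n)$. We determine how far this range can be extended for equivalence relations on $n$ points, the output space they left for future work. The limit is $B=(1\pm o(1))\ln n$, that is, $BR=(1\pm o(1))\ln|\mathcal Y|$. Below it there is a deterministic fully polynomial approximation scheme. Above it, even a very coarse approximation would solve 3-SAT on $N$ variables in time $2^{O(N^{1/3})}$. If the largest eigenvalue of the parameter matrix is bounded instead, and the negative eigenvalues are polylogarithmic, the threshold is $\frac23\ln n$, with an FPRAS below and NP-hardness above. Both thresholds also apply to the gradient of the log partition function.

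## 1 Introduction

We study exponential family models whose outputs are equivalence relations. They are the probabilistic form of correlation clustering (Bansal et al., 2004).

Let $\mathcal Y$ be the set of equivalence relations on $V=\{1,\dots,n\}$. Put $\psi_{uv}(y)=1$ if $u\ne v$ and the two points are equivalent in $y$, and $\psi_{uv}(y)=0$ otherwise. The model is
$$p(y|\theta)=\frac{\exp\langle\psi(y),\theta\rangle}{Z(\theta)},\qquad Z(\theta)=\sum_{y\in\mathcal Y}\exp\langle\psi(y),\theta\rangle ,$$
where $\theta$ is a symmetric matrix with zero diagonal and entries of either sign. The features have norm at most $R=\sqrt{n(n-1)}$, and $\ln|\mathcal Y|=(1+o(1))n\ln n$.

Vembu et al. (2009) turn a uniform sampler for any output space into approximations of $Z$ and $\nabla\ln Z$. For $\|\theta\|\le B$, they bound the expected cost of one sample from the model by $\exp(2BR)$. They name equivalence relations as a further application. A uniform sampler is available (Stam, 1983), but the bound is then polynomial only for $B=O(\ln n/n)$. We ask how large $B$ can be for any algorithm.

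The model is a mixture of Potts models with about $n/\ln n$ colours, and the closest earlier results concern such spin systems. Jackson et al. (2013) give zero-free regions for Potts models with arbitrary couplings. Their condition is exponential in the positive row sums of $\theta$, and covers the whole ball only for $B=O(\ln n/\sqrt n)$. Mayer series estimates for stable potentials (see Procacci and Yuhjtman, 2017), carried over to this setting, lose a factor $\sqrt n$ per point and stop at $\frac12\ln n$. The algorithms of Borgs et al. (2020) for many colours concern ferromagnets of bounded degree. For two colours, there are algorithms under spectral conditions (Eldan et al., 2022; Koehler et al., 2022) and corresponding hardness results (Galanis et al., 2024, 2026). We know of no earlier sharp threshold for equivalence relations.

### 1.1 Our Contributions

For every fixed $\epsilon>0$,

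- we show that approximating $Z$ is NP-hard if eigenvalues up to $(\frac23+\epsilon)\ln n$ are allowed (Section 2.1);
- we show that an efficient approximation for $\|\theta\|\le(1+\epsilon)\ln n$ solves 3-SAT in time $2^{O(N^{1/3})}$ (Section 2.1);
- we match both bounds with approximation schemes at $(\frac23-\epsilon)\ln n$ and $(1-\epsilon)\ln n$, the first under a polylogarithmic bound on the negative eigenvalues (Sections 2.2 and 3);
- we transfer the thresholds to the gradient (Section 2.3) and draw a consequence for MAP estimation (Section 4).

The second result does not rest on the Exponential Time Hypothesis, whose refutation was announced in 2026. It needs much less than the randomised form of the Satisfiability Hypothesis, which excludes time $2^{N^{1-\gamma}}$ for every $\gamma>0$ (see MIT Hardness Group et al., 2026).

**Notation:** $\|\cdot\|$ is the entrywise $\ell_2$ norm, and $(q)_j=q(q-1)\cdots(q-j+1)$. We put $J=2\theta$ and
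$$\theta(S)=\sum_{u,v\in S}\theta_{uv}=\sum_{\{u,v\}\subseteq S}J_{uv}.$$
A *packing* is a family of disjoint sets. Throughout, $n$ is sufficiently large, and $o(k)$ means $k$ times a function of $n$ that tends to zero, uniformly in $k$ and $\theta$. Inputs are rational. Perturbing each entry by at most $\eta$ changes $\ln Z$ by at most $n^2\eta$, so we suppress rounding to polynomially many bits.

## 2 The Partition Function: Hardness Results and Matching Approximations

The Potts partition function with $q$ colours is
$$Z_q=\sum_{\sigma:V\to\{1,\dots,q\}}\ \prod_{i=1}^q e^{\theta(\sigma^{-1}(i))}.$$
A relation with $j$ classes arises from $(q)_j$ colourings, and $\sum_q(q)_j/q!=e$. This gives the weighted form of Dobiński's formula,
$$Z=e^{-1}\sum_{q\ge1}Z_q/q!\,.\tag{1}$$
For $q_1=\lfloor n/\ln n\rfloor$ we have $q_1!\le e^n$, and hence
$$Z_{q_1}\le e^{n+1}Z.\tag{2}$$

### 2.1 Hardness of Approximating the Partition Function

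Forcing $k$ points into one class costs a factor of roughly $n^{k-1}$. An eigenvalue $\beta\ln n$ can repay at most $n^{\beta k}$. Triples therefore become profitable at $\beta=2/3$, and the first reduction makes them compete for points.

**Theorem 2.1** *For every $\epsilon>0$ there is $c>0$ such that approximating $Z(\theta)$ within a factor $|\mathcal Y|^c$ is NP-hard, even if all eigenvalues of $\theta$ lie in $[-9\ln n,(\frac23+\epsilon)\ln n]$.*

**Proof** For some $c_0>0$, it is NP-hard to determine the independence number $\alpha(G)$ of a cubic graph $G$ within $c_0|E(G)|$ (Alimonti & Kann, 2000).

Give the nodes of $G$ mutually orthogonal planes. In the plane of node $i$, choose three unit vectors $a_{i,e}$ with sum zero, one for each incident edge $e$. Give each edge $e=ij$ a vector $g$ of squared length $1/2$ in a new orthogonal direction. With $a=a_{i,e}$ and $b=a_{j,e}$, create five points for this edge, carrying the unit vectors
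$$a,\quad b,\quad m=-\tfrac{a+b}2+g,\quad p=\tfrac{b-a}2-g,\quad p'=\tfrac{a-b}2-g.$$
Thus $n=5|E(G)|$. Write $x_v$ for the vector of point $v$.

Call the triples $\{a,m,p\}$, $\{b,m,p'\}$ and $\{a_{i,e}:e\ni i\}$ *special*. Their intersection graph $G'$ is $G$ with every edge subdivided twice. It is triangle-free, and $\alpha(G')=\alpha(G)+|E(G)|$ (Poljak, 1974). Direct calculation shows that two points in a common special triple have inner product $-\frac12$, and that all other pairs have inner product in $[-\frac14,\frac12]$. As $G'$ is triangle-free, a triple whose three inner products all equal $-\frac12$ is special.

Fix $\frac23<\beta<\min(\frac23+\epsilon,\frac34)$ and set $\theta_{uv}=-\beta\ln n\,\langle x_u,x_v\rangle$ for $u\ne v$. Then $\theta/(\beta\ln n)$ is the identity minus a Gram matrix, so no eigenvalue exceeds $\beta\ln n$. Each row has at most 24 nonzero entries, each of size at most $\frac38\ln n$, so no eigenvalue is below $-9\ln n$.

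Define the *gain* of a nonempty set $S$ as $\theta(S)/\ln n-(|S|-1)$. Singletons have gain $0$ and special triples have gain $3\beta-2>0$. Every other set has negative gain: it is at most $\beta-1$ for a pair, $\frac52\beta-2$ for any other triple, and $1-(1-\beta)|S|$ for $|S|\ge4$. The largest total gain of a partition is therefore $\Gamma=(3\beta-2)\alpha(G')$.

To bound $Z$ from above, specify $y$ in two steps. First choose the pairs with $\theta_{uv}\neq0$ that it joins, in at most $2^{12n}$ ways. If the resulting graph on $V$ has $r$ components, there are at most $n^r$ ways to group them. Each grouping consistent with the first choice has weight at most $n^{\Gamma+n-r}$. Hence $Z\le2^{12n}n^{n+\Gamma}$.

Conversely, take an optimal partition with $r$ parts. Each part interacts with at most 72 others. Giving interacting parts different colours shows that $Z_{q_1}\ge(q_1-72)^rn^{\Gamma+n-r}$. With (2) we obtain
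$$\ln Z=(n+\Gamma)\ln n+O(n\ln\ln n).$$
For small enough $c$, an approximation within $|\mathcal Y|^c$ determines $\alpha(G)$ within $c_0|E(G)|$. □

These instances have norm of order $\sqrt n\ln n$. A bound on $\|\theta\|$ calls for a different construction.

**Theorem 2.2** *For every $\epsilon>0$ there is $c>0$ with the following property. If a randomised polynomial-time algorithm approximates $Z(\theta)$ within a factor $\exp(n^c)$ whenever $\|\theta\|\le(1+\epsilon)\ln n$, then 3-SAT on $N$ variables has a randomised algorithm with running time $2^{O(N^{1/3})}$. An algorithm that works only for $\|\theta\|\le\ln n$ still gives running time $2^{O(\sqrt N)}$.*

The following lemma spends almost all of the norm on holding one large class together. Membership in that class then serves as a bit, and strong external fields on such bits cost almost nothing.

**Lemma 2.3** *Let $A$ be a symmetric $m\times m$ matrix with zero diagonal and $\|A\|\le\frac14\ln n$. Let $h\in\mathbb R^m$, and suppose that $m$ and all $|h_i|$ are at most $n^{1/30}$. In time polynomial in $n$ one can compute a matrix $\theta$ on $n$ points and a number $\Lambda$ with*
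$$\|\theta\|^2\le(\ln n-1)^2+\|A\|^2+1,\qquad Z(\theta)=(1+o(1))\,\Lambda I,$$
*where $I=\sum_{x\in\{0,1\}^m}\exp(x^\top Ax+h^\top x)$.*

**Proof** Take $k=\lceil n^{1/8}\rceil$ *core* points and $m$ *bit* points. The remaining points have no interactions. By Lemma A.1, a partition of the core and bit points into $r$ classes has $(1+o(1))N_0Q^r$ extensions to $V$, where $N_0$ and $Q\sim n/\ln n$ are computable. It thus suffices to sum over these partitions with a factor $Q$ per class.

Put $b=\ln n-1$. Set $\theta_{uv}=b/k$ between distinct core points, use $A$ between bit points, and set $\theta_{iu}=(h_i+\ln Q)/(2k)$ between bit point $i$ and core point $u$. The last entries contribute $O(n^{1/10}/k)=o(1)$ to $\|\theta\|^2$, which proves the norm bound.

*Unbroken core.* Suppose the core lies in one class, and let $x$ indicate the bit points in it. We have $\theta(S)\le\frac14|S|\ln n$ for every set $S$ of bit points. The partitions of the other bit points therefore have total weight $Q^{m-|x|}$ times a factor between $1$ and
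$$\exp\Big(\sum_{s\ge2}m^sn^{s/4}Q^{1-s}\Big)=1+o(1).\tag{3}$$
Summing over $x$ gives $(1+o(1))Q^{m+1}e^{b(k-1)}I$. We take $\Lambda=N_0Q^{m+1}e^{b(k-1)}$.

*Broken core.* Fix a partition of the core and a largest class of it, of size $k-j$ with $j\ge1$. Give bit point $i$ the full field $h_i+\ln Q$ in that class and no field elsewhere. This changes the exponent by at most $2mn^{1/30}j/k\le j$. Every other class of bit points either stands alone or joins one of at most $k$ core classes. By (3) with $Q+k$ in place of $Q$, the bit points contribute at most $(1+o(1))e^jQ^mI$.

Relative to the unbroken core, a core partition with class sizes $s_1,s_2,\dots$ has weight
$$Q^{-1}\prod_iQe^{-bs_i(1-s_i/k)}.$$
The choice of the largest class, its factor and the leading $Q^{-1}$ together contribute
$$\binom kje^{-bj(1-j/k)}\le(ke^{-b/2})^{\min(j,k-j)}\le1.$$
Choose the other classes in order of their least elements. A class of size $s\le k/2$ contributes at most $k^{s-1}Qe^{-bs(1-s/k)}$. This is $O(1/\ln n)$ for $s=1$, is $O(k/n)$ for $s=2$, and is $(O(n^{-1/12}))^s$ for $s\ge3$. There are at most $2^j$ sequences of sizes. Broken cores therefore have relative weight $\sum_{j\ge1}(O(1/\ln n))^j=o(1)$. □

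Cliques of this kind go back to the Potts gadgets of Goldberg and Jerrum (2012). The next proof also uses Curie–Weiss blocks, as do Galanis et al. (2024, 2026). We tune each block to its critical point, where it stores a number of $\Theta(\ln n)$ bits at constant cost in norm.

**Proof** (of Theorem 2.2) For the first claim put $\mu=\lceil N^{1/3}\rceil$ and $d=\mu^2$. For the second put $\mu=d=\lceil\sqrt N\rceil$. Let $M=2^\mu$. After duplicates are removed, the formula has $O(N^3)=M^{o(1)}$ clauses.

Split the variables into $d$ groups of at most $\mu$, and encode an assignment to a group by a number in $D_0=\{0,\dots,M-1\}$. Suppose the three literals of a clause $C$ belong to groups $i,j,l$, not necessarily distinct. Put $\ell_C(u)=u_i+Mu_j+M^2u_l$. Let $D_C$ consist of the numbers $a+Ma'+M^2a''$ with digits in $D_0$ for which at least one digit makes the corresponding literal true. For $u\in\mathbb R^d$ define
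$$F(u)=-\sum_i\operatorname{dist}(u_i,D_0)^2-\sum_C\operatorname{dist}(\ell_C(u),D_C)^2.$$
A satisfying assignment gives $F(u)=0$. Conversely, suppose $F(u)>-1/(16M^4)$. Rounding $u$ to $D_0^d$ leaves each $\ell_C$ at distance less than $1$ from $D_C$, and hence in $D_C$. The formula is then satisfiable.

For $D=\{a_1<\dots<a_s\}$, telescoping gives
$$-\operatorname{dist}(t,D)^2=-(t-a_1)^2+\sum_{i<s}\ \max_{z_i\in\{0,1\}}z_i(a_{i+1}-a_i)(2t-a_i-a_{i+1}).$$
Thus $F(u)=\max_z\tilde F(u,z)$, where $z$ consists of at most $M^4$ bits. The polynomial $\tilde F$ is quadratic, contains no product of two $z$-variables, and has coefficients of size at most $M^7$.

Introduce $d$ further blocks of $T=M^{100}$ bits. Let $X_i$ be the sum of block $i$ minus $T/2$, and define the energy
$$\mathcal E=\sum_i2X_i^2/T+M^{10}\tilde F(X/M^{75},z).$$
Up to a known constant, this has the form $x^\top Ax+h^\top x$ with zero diagonal, at most $M^{101}$ bits, and $|h_i|\le M^{43}$. The first sum contributes at most $2\sqrt d$ to $\|A\|$. The products $u_iu_j$ contribute $O(dT\,M^{17-150})$, and the products $u_iz_j$ contribute $O(\sqrt{dTM^4}\,M^{17-75})$. Hence $\|A\|\le2\sqrt d+o(1)$.

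The entropy bounds for binomial coefficients and the Taylor series of the entropy give
$$\frac{e^{-4X^4/T^3}}{T+1}\le2^{-T}\binom T{T/2+X}e^{2X^2/T}\le1.$$
If $u$ encodes a satisfying assignment, the terms with $X=M^{75}u$ show that
$$2^{-dT}\sum e^{\mathcal E}\ge(T+1)^{-d}e^{-4dM^4}\ge e^{-M^5}.$$
If the formula is unsatisfiable, then
$$2^{-dT}\sum e^{\mathcal E}\le(T+1)^d2^{M^4}e^{-M^6/16}\le e^{-4M^5}.$$

Apply Lemma 2.3 with $n=M^{C_0}$, where $C_0\ge3030$ is an integer, large in terms of $\epsilon$. For the first claim, $\|A\|\le\min(\epsilon,\frac14)\ln n$, so $\|\theta\|<(1+\epsilon)\ln n$. For the second, $\|A\|^2\le\ln n$, so $\|\theta\|<\ln n$. With $c=5/C_0$, an approximation within $\exp(n^c)=e^{M^5}$ decides satisfiability. The running time is $n^{O(1)}=2^{O(\mu)}$. □

### 2.2 Approximating the Partition Function below the Thresholds

An FPTAS computes a quantity within relative error $\xi$ in time polynomial in the input length and $1/\xi$. An FPRAS does so with probability at least $3/4$.

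**Theorem 2.4** *Fix $\epsilon>0$ and $\nu\ge1$.*

*(E) There is an FPTAS for $Z(\theta)$ on the matrices with $\|\theta\|\le(1-\epsilon)\ln n$.*

*(S) There is an FPRAS for $Z(\theta)$ on the matrices whose eigenvalues lie in $[-(\ln n)^\nu,(\frac23-\epsilon)\ln n]$.*

In case (S), call a pair $e$ with $J_e>1$ a *dimer*. In case (E), no pair is a dimer. The theorem follows from the next statement, which is proved in Section 3.

**Proposition 2.5** *There is $\delta>0$ such that, uniformly for integers $q\in[n^{1-\delta},2n]$, the number $Z_q$ has an FPTAS in case (E) and an FPRAS in case (S). Moreover,*
$$Z_q=e^{O(n)}\sum_Dq^{n-|D|}\prod_{e\in D}(e^{J_e}-1),\tag{4}$$
*where $D$ ranges over the matchings of dimers.*

**Proof** (of Theorem 2.4) If $\xi<2^{-n}$, use dynamic programming over subsets, which takes $O(3^n)$ arithmetic steps. Otherwise it suffices to show that the terms of (1) outside the range of Proposition 2.5 sum to $o(2^{-n})Z$.

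Let $W_j$ be the total weight of the relations with $j$ classes. Then $Z_q/q!=\sum_{j\le q}W_j/(q-j)!$, so the terms with $q>2n$ sum to at most $Z/n!$.

Let $q_0=\lceil n^{1-\delta}\rceil$. Since $Z_q$ increases with $q$, the terms with $q<q_0$ sum to at most $Z_{q_0}$. Every matching has at most $n/2$ edges, so (4) and (2) give
$$Z_{q_0}\le e^{O(n)}(q_0/q_1)^{n/2}Z_{q_1}\le n^{-\delta n/3}Z.$$
We approximate the remaining terms one by one. In case (S), medians of repeated runs control the failure probability. □

### 2.3 Thresholds for the Gradient of the Log Partition Function

**Corollary 2.6** *Under either hypothesis of Theorem 2.4, the entries of $\nabla\ln Z(\theta)=\mathbb E\psi(y)$ can be approximated within additive error $\xi$ in time polynomial in the input length and $1/\xi$, with randomisation in case (S). On the classes of Theorems 2.1 and 2.2, such an algorithm would approximate $Z$ within a factor $2$ in polynomial time.*

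**Proof** Adding $1$ to $\theta_{uv}$ and $\theta_{vu}$ multiplies $Z$ by $1+(e^2-1)\mathbb E\psi_{uv}$. The new matrix satisfies the hypotheses with $\epsilon/2$ and $\nu+1$. This proves the first claim.

For the second, use
$$\ln Z(\theta)=\ln|\mathcal Y|+\int_0^1\langle\nabla\ln Z(s\theta),\theta\rangle\,ds.$$
Each class contains $s\theta$ whenever it contains $\theta$. The integrand is monotone and bounded by $n^3$ in absolute value, so a Riemann sum of polynomial length suffices. □

## 3 Expansion Techniques

This section proves Proposition 2.5. We may assume $\epsilon\le1/20$. Put $(\beta,\kappa)=(1-\epsilon,0)$ in case (E) and $(\beta,\kappa)=(\frac23-\epsilon,\frac12)$ in case (S).

In both cases $\theta(S)\le\beta|S|\ln n$, and $J$ has operator norm at most $L=2(\ln n)^\nu$. Each row of $J$ therefore has $\ell_2$ norm at most $L$ and $\ell_1$ norm at most $L\sqrt n$. The pairs with $|J_e|>1$ form the *strong graph*, whose degrees are at most $L^2$.

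For nonempty $S$, define
$$\varphi(S)=\sum_{G\text{ connected on }S}\ \prod_{e\in G}(e^{J_e}-1),\qquad\zeta(S)=q^{1-|S|}\varphi(S).$$
Expanding $\prod_{\{u,v\}}\big(1+(e^{J_{uv}}-1)1[\sigma_u=\sigma_v]\big)$ gives the usual polymer representation (Jackson et al., 2013, Proposition 2.1):
$$Z_q=q^n\sum_X\prod_{S\in X}\zeta(S),\tag{5}$$
where $X$ ranges over the packings of sets of size at least two.

Let $\theta^*(S)$ be the maximum of $\sum_C\theta(C)$ over the partitions of $S$ into classes $C$. Let $\tau(S)=\sum_T\prod_{e\in T}|J_e|$, summed over the trees on $S$. The tree formula of Brydges and Kennedy (1987) states that
$$\varphi(S)=\sum_T\prod_{e\in T}J_e\int_{[0,1]^T}\exp\Big(\sum_{\{u,v\}\subseteq S}s^T_{uv}J_{uv}\Big)\,ds,$$
where $s^T_{uv}$ is the least $s_e$ on the path from $u$ to $v$. The exponent is the average, over $r\in[0,1]$, of $\sum_C\theta(C)$ for the components $C$ of the forest $\{e:s_e\ge r\}$. Consequently
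$$|\varphi(S)|\le e^{\theta^*(S)}\tau(S).\tag{6}$$

### 3.1 Bounding the Polymer Weights

**Proposition 3.1** *With $c=\epsilon^2/8$, we have $\sum_{|S|=k}|\varphi(S)|\le n(2n^{1-c})^k$ for all $k\ge1$.*

Bounding the two factors of (6) separately gives $n^{\beta+1/2}$ per point, which is too much. We need a lemma saying that few sets have large energy. Its proof describes a set by a small fingerprint, in the spirit of Kleitman and Winston (1982).

**Lemma 3.2** *Every $k$-set $S$ can be assigned a type $(a,b,d)$ of nonnegative integers with sum $k$, such that*
$$e^{\theta^*(S)}\le n^{\beta(b+d)+o(k)}$$
*and at most $n^{o(k)}(n/k)^{a+\kappa b}$ sets have any given type.*

**Proof** Let $h=\sqrt{\ln n}$, and choose a partition of $S$ that maximises $\sum_C(\theta(C)+h)$. Then $\theta^*(S)\le\sum_C\theta(C)+hk$. Splitting off a point cannot increase the objective, so
$$\sum_{u\in C}J_{uv}\ge h\qquad\text{whenever }v\in C,\ |C|\ge2.\tag{7}$$
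Let $b$ count the points with a strong neighbour in $S$. Among the other points, let $a$ count those in singleton classes, and let $d$ count the rest. The larger classes contain at most $b+d$ points, which proves the energy bound.

We count the three subsets separately. For $0\le j\le k$ we have
$$\sum_{i\le j}\binom ni\le(n/k)^j(1+k/n)^n\le e^k(n/k)^j.$$
This handles the $a$ points.

In case (E), at most $\|J\|^2\le4\ln^2n$ points have a strong neighbour at all, so the $b$ points have $n^{o(k)}$ choices. In case (S), they induce at most $b/2$ strong components. Choose one root in each, and then describe a depth-first traversal. This gives at most $e^k(n/k)^{b/2}(L^2+1)^{2b}$ choices.

For the $d$ points, form $U\subseteq S$ by keeping each point independently with probability $h^{-1/2}$. For one of the $d$ points $v$, with class $C$, put $X_v=\sum_{u\in U\cap C}J_{uv}$. Its mean is at least $\sqrt h$ by (7), and its summands have size at most $1$. Call $v$ *missed* if $|X_v|<1$. If $X_v$ has variance $\sigma^2$, this event has probability $O(\sigma^2/h)$ by Chebyshev's inequality and $O(1/\sigma)$ by the Berry–Esseen theorem. The smaller bound is $O(h^{-1/3})$.

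Hence, for some $U$, the sampled and missed points together number $O(kh^{-1/3})$. Listing them, with the division of $U$ into the sets $U\cap C$, allows $n^{o(k)}$ choices. All other points among the $d$ lie in
$$\bigcup_C\{v:|(J1_{U\cap C})_v|\ge1\}.$$
This set is determined by the list and has at most $L^2|U|\le L^2k$ elements. It has at most $(eL^2)^k=n^{o(k)}$ subsets of size at most $k$. □

**Proof** (of Proposition 3.1) Work in the commutative algebra generated by variables $y_v$ with $y_v^2=0$. Grouping graphs by their components gives
$$\Xi:=\sum_Se^{\theta(S)}y^S=\exp\Big(\sum_{S\ne\emptyset}\varphi(S)y^S\Big).$$
The norm $\|\sum f_Sy^S\|_t=\sum|f_S|t^{|S|}$ is submultiplicative. Put $t=n^{c-1}$. Let $K=n^\epsilon$ in case (E) and $K=n^{1/3}$ in case (S).

*The norm of $\Xi$.* There are at most $(k+1)^2$ types. By Lemma 3.2,
$$t^k\sum_{|S|=k}e^{\theta^*(S)}\le\Big(n^{o(1)}\,t\max\{n/k,\ (n/k)^\kappa n^\beta\}\Big)^k.\tag{8}$$
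The first entry of the maximum gives $(n^{c+o(1)}/k)^k$. The second gives at most $1$ in case (E), and $(n^{1/3-2\epsilon+2c+o(1)}/k)^{k/2}$ in case (S). Since $(x/k)^k\le e^x$, it follows that $\ln\|\Xi\|_t=o(K)$.

*Sets of size at most $K$.* There are $k^{k-2}$ trees on $k$ points. Applying Cauchy–Schwarz and then summing out the leaves of each tree gives
$$\sum_{|S|=k}\tau(S)^2\le k^{k-2}\,\frac{k^{k-2}}{k!}\,nL^{2(k-1)}\le n(ekL^2)^k.$$
Write $\Sigma_k=t^k\sum_{|S|=k}|\varphi(S)|$. By (6), Lemma 3.2 and Cauchy–Schwarz within each type,
$$\Sigma_k\le n^{1/2+o(k)}\big(t\,k^{1/2}(n/k)^{\kappa/2}n^\beta\big)^k.\tag{9}$$
Here the factor $t\,n^{1/2}$ for each of the $a$ points is dominated by the bracket, because $\beta>1/2$.

For $k\le K$, the bracket is at most $n^{c-\epsilon/2}$. The terms with $4/\epsilon<k\le K$ therefore sum to $o(1)$. Now let $k\le4/\epsilon$. In case (E), $\tau(S)\le n^{o(1)}$, so (6) and (8) give $\Sigma_k\le n^{ck+o(1)}\le n^{\epsilon/2+o(1)}$. In case (S), $\Sigma_1=n^c$, and for $k\ge2$ inequality (9) gives
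$$\Sigma_k\le n^{1/2-(1/12+\epsilon-c)k+o(1)}\le n^{1/3-\epsilon}.$$
Thus the part $f$ of $\ln\Xi$ of degree at most $K$ satisfies $\|f\|_t=o(K)$.

*Larger sets.* The element $E=\Xi e^{-f}-1$ has only terms of degree greater than $K$. Hence
$$\|E\|_{t/2}\le2^{-K}\|\Xi\|_t\,e^{\|f\|_t}=o(1).$$
Since $\ln\Xi=f+\ln(1+E)$, we conclude that $\|\ln\Xi\|_{t/2}\le n$, which implies the claim. □

### 3.2 Perturbing a Monomer–Dimer Model

The weights of small sets may still exceed $1$. In case (S) we treat the dimers exactly, and in case (E) we set aside a bounded number of points. Put
$$K_0=\lceil6/c\rceil,\qquad\delta=\epsilon/K_0,\qquad\rho=n^\delta,$$
and let $n^{1-\delta}\le q\le2n$. Proposition 3.1 gives, for all $k\geq 2$,
$$\sum_{|S|=k}|\zeta(S)|(4L\rho)^k\le2n^2(8Ln^{2\delta-c})^k\le2n^{2-ck/2}.\tag{10}$$

In case (E), let $H$ consist of the points whose row of $J$ has norm greater than $\ln n/(4K_0^2)$. Then $|H|\le64K_0^4$. In case (S), let $H=\emptyset$. Put $W=V\setminus H$.

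Give each dimer the weight $w_e=\zeta(e)>0$, and let $\mathcal M(U)$ be the total weight of the matchings of dimers inside $U$. Define
$$P(x)=\sum_X\mathcal M\Big(W\setminus\bigcup X\Big)\prod_{S\in X}\zeta(S)x^{|S|}.$$
Here $X$ ranges over the packings of *admissible* sets, meaning the subsets of $W$ of size at least two that are not dimers. By (5), $q^{|W|}P(1)$ is the Potts partition function on $W$.

**Proposition 3.3** *The polynomial $P$ has no zero in $|x|\le\rho$.*

We use two classical arguments, due to Gruber and Kunz (1971) and Asano (1970), in the following form.

**Lemma 3.4** *Let complex numbers $c_A$ be indexed by the nonempty subsets of a finite set, and let $G_U=\sum_X\prod_{A\in X}c_A$, summed over the packings inside $U$.*

*(i) If $\sum_{A\ni i}|c_A|2^{|A|}\le1$ for every $i$, then $|G_U|\ge\frac12|G_{U-i}|>0$ whenever $i\in U$.*

*(ii) Let $F$ be a multi-affine polynomial with no zero in the polydisc $|z_i|\le r_i$. If $\sum_{A\ni i}|c_A|\prod_{j\in A}(2/r_j)\le1$ for every $i$, then*
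$$\sum_X\Big(\prod_{A\in X}c_A\Big)\,\partial_{\bigcup X}F(0)\ne0.$$

**Proof** (i) We have $G_U=G_{U-i}+\sum_{i\in A\subseteq U}c_AG_{U\setminus A}$. By induction, $|G_{U\setminus A}|\le2^{|A|-1}|G_{U-i}|$, so the sum has size at most $\frac12|G_{U-i}|$.

(ii) Rescale so that all $r_i=1$. By (i), $G(z')=\sum_X\prod_{A\in X}c_Az'^A$ has no zero in the unit polydisc. Neither does $F(z)G(z')$.

Suppose $a_0+a_1z+a_2z'+a_3zz'$ has no zero for $|z|,|z'|\le1$. Setting $z=z'$ and considering the product of the roots shows that $|a_3|<|a_0|$. So $a_0+a_3z$ has no zero for $|z|\le1$. Apply this contraction to every pair $(z_i,z'_i)$ in $F(z)G(z')$, and set all variables to $1$. The result is the stated sum. □

**Proof** (of Proposition 3.3) Call a dimer *heavy* if $w_e\ge1$. Introduce a variable $z_v$ with radius $r_v=1/4$ for each point, and a variable $z_e$ with radius $r_e=\sqrt{w_e}/(2L)$ for each heavy dimer. Put $z_e=0$ for the other dimers. Summing over the matchings $D$ of dimers in $U$, define
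$$F_U=\sum_D\prod_{e\in D}(w_e+z_e)\prod_{v\in U\setminus\bigcup D}(1+z_v).$$

*The polynomial $F_W$ has no zero in this polydisc.* We adapt the induction of Heilmann and Lieb (1972) to show that $g(U,v)=F_U/F_{U-v}$ has real part at least $1/2$. The recursion is
$$g(U,v)=1+z_v+\sum_{e=uv\subseteq U}\frac{w_e+z_e}{g(U-v,u)},$$
summed over dimers. If $\operatorname{Re}g\ge1/2$, then $|1/g-1|\le1$. Therefore
$$\operatorname{Re}\frac{w_e+z_e}g\ge\operatorname{Re}(w_e+z_e)-|w_e+z_e|\ge-\frac{|z_e|^2}{2w_e}\ge-\frac1{8L^2}.$$
There are at most $L^2$ summands, so $\operatorname{Re}g(U,v)\ge\frac34-\frac18>\frac12$.

*Reduction to Lemma 3.4.* For admissible $S$, consider the components of the strong graph on $S$. Let $A(S)$ contain the variable of each component that is a heavy dimer, and the variables of all other points of $S$. Then $\partial_{A(S)}F_U$ equals $F_{U\setminus S}$ if $S\subseteq U$ and vanishes otherwise. So $P(x)$ is the sum in Lemma 3.4(ii), with $F=F_W$ and $c_{A(S)}=\zeta(S)x^{|S|}$. It remains to check that, for every point $v$,
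$$\sum_{S\ni v\text{ admissible}}|\zeta(S)|\rho^{|S|}\prod_{j\in A(S)}\frac2{r_j}=o(1).\tag{11}$$
Since $2/r_j\le4L$, inequality (10) handles all sizes above $K_0$.

Consider the sets $S\ni v$ of size $k\le K_0$ with $r$ strong components, of sizes $k_1,\dots,k_r$. Their values $\tau(S)$ sum to at most $n^{(r-1)/2+o(1)}$. Indeed, every tree on $S$ contains $r-1$ edges that link the components. Build $S$ starting from $v$. Each linking edge contributes a row sum of at most $L\sqrt n$, each further point of a component has at most $kL^2$ choices, and each other tree edge has weight at most $L$. Note also that $q^{1-k}\rho^k\le n^{1-k+2\epsilon}$.

In case (E), the choice of $H$ gives $\theta^*(S)\le\frac14\ln n$. By (6), these sets contribute at most
$$n^{2\epsilon+1/4-(k-1)/2+o(1)}=o(1).$$

In case (S), $\theta^*(S)$ exceeds the sum of $\theta^*$ over the components by at most $k^2$. Attach the factor $w_e^{-1/2}$ in $2/r_e$ to its heavy dimer. A component of size $k_i$ then contributes at most $n^{\gamma_i+o(1)}$, where
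$$\gamma_i=0\ \ (k_i=1),\qquad\gamma_i=\tfrac76\ \ (k_i=2),\qquad\gamma_i=\beta k_i\ \ (k_i\ge3).$$
For pairs, this holds because a heavy dimer has $e^{J_e}/\sqrt{w_e}\le\sqrt{2qe^{J_e}}\le2n^{1/2+\beta}$, while any other pair has $e^{\theta^*}\le q+1$.

By (6), the contribution to (11) is at most $n^{\eta+o(1)}$, where
$$\eta=2\epsilon+\tfrac12+\sum_{i=1}^r\big(\tfrac12-k_i+\gamma_i\big).$$
The summand equals $-\frac12$ for a singleton and $-\frac13$ for a pair, and is at most $-\frac12-3\epsilon$ for a larger component. So $\eta\le2\epsilon-\frac16<0$ if $r\ge2$, and $\eta\le-\epsilon$ if $r=1$ and $k\ge3$. Finally, an admissible strong pair has $J_e<-1$. For it we may take $\gamma_1=0$, and then $\eta=2\epsilon-1$. There are only boundedly many size patterns, so (11) follows. □

### 3.3 Evaluating the Expansion

We apply Taylor interpolation (Barvinok, 2016; Patel & Regts, 2017). We also use the theorem of Jerrum and Sinclair (1989) that the total weight of the matchings of a graph has an FPRAS when the edge weights are positive and polynomially bounded. Here $w_e\le n$.

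**Proof** (of Proposition 2.5) The polynomial $P$ has degree at most $n$. Factoring it and using Proposition 3.3 gives
$$\ln\frac{P(x)}{P(0)}=\sum_{j\ge1}\ell_jx^j,\qquad|\ell_j|\le n\rho^{-j}.$$
In particular $P(1)=e^{O(n)}\mathcal M(W)$. At $x=1$, truncation after $m=O(1+\ln(1/\xi)/\ln n)$ terms causes an error of at most $\xi/10$. Note that $n^{O(m)}$ is polynomial in $n/\xi$.

Let $p_j$ be the coefficients of $P/P(0)$. Each is a sum of $n^{O(j)}$ terms
$$\frac{\mathcal M(W\setminus\bigcup X)}{\mathcal M(W)}\prod_{S\in X}\zeta(S).$$
The ratio lies in $[0,1]$, and the product has size at most $n^{O(j)}$ by (10). The numbers $\varphi(S)$ can be computed in $2^{O(|S|)}$ steps from
$$e^{\theta(S)}=\sum_{v\in C\subseteq S}\varphi(C)e^{\theta(S\setminus C)},$$
where $v\in S$ is fixed. Furthermore,
$$\ell_j=\sum_i\frac{(-1)^{i-1}}i\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}p_{j_1}\cdots p_{j_i}.$$
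It therefore suffices to know $n^{O(m)}$ values of $\mathcal M$, each within relative error $\xi n^{-O(m)}$.

In case (S), the Jerrum–Sinclair algorithm with median amplification supplies these values. As $Z_q=q^nP(1)$, both claims follow.

In case (E), $\mathcal M\equiv1$, so $P(1)$ has an FPTAS. It remains to restore $H$. Define $\tilde P$ like $P$, but on all of $V$, so that $Z_q=q^n\tilde P(1)$. A packing has at most $|H|$ members that meet $H$. Fix these members and sum over the others. By (11) and Lemma 3.4(i), removing $j$ points from $W$ multiplies $|P(x)|$ by at most $2^j$. Thus, by (10), for $|x|\le\rho$,
$$\Big|\frac{\tilde P(x)}{P(x)}\Big|\le\Big(1+\sum_{|S|\ge2}|\zeta(S)|(2\rho)^{|S|}\Big)^{|H|}\le n^{O(1)}.$$
By Cauchy's estimate, the $j$th Taylor coefficient of $\tilde P/P$ has size at most $n^{O(1)}\rho^{-j}$. The first $O(m)$ coefficients can be computed by enumeration and series division. They give $\tilde P(1)/P(1)$ within additive error $\xi/10$.

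To turn this into a relative error, colour $W$ according to its Potts distribution, and colour $H$ uniformly and independently. By Jensen's inequality,
$$\frac{\tilde P(1)}{P(1)}=\mathbb E\exp\Big(\sum_{\{u,v\}\cap H\ne\emptyset}J_{uv}1[\sigma_u=\sigma_v]\Big)\ge\exp\Big(-\frac{|H|L\sqrt n}q\Big)\ge\frac12.$$
This gives the FPTAS, and also (4). □

## 4 Application Setting

**Supervised correlation clustering:** Suppose the joint features are $\phi(x,y)=\Phi_x\psi(y)$, where each linear map $\Phi_x$ has operator norm at most $1$. A parameter vector of norm $B$ then induces pairwise weights of norm at most $B$ on every input. Vembu et al. (2009, Appendix C) place the MAP estimate with regularisation parameter $\lambda$ in the ball of radius $\sqrt{\ln|\mathcal Y|/\lambda}$.

Their running time bound is polynomial on this ball when $\lambda=\Omega(n^3/\ln n)$. By Theorem 2.4 and Corollary 2.6, the objective and its gradient can be approximated deterministically on the whole ball as soon as $\lambda\ge(1+\epsilon)n/\ln n$. For $\lambda\le(1-\epsilon)n/\ln n$, with $\Phi_x$ the identity, the ball contains the hard instances of Theorem 2.2. This last statement concerns evaluation on the ball. It does not show that finding the minimiser is hard.

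## 5 Conclusions and Future Work

For equivalence relations, the polynomial range $BR=O(\ln n)$ of the uniform sampling method extends to $BR=(1-\epsilon)\ln|\mathcal Y|$. It does not extend to $(1+\epsilon)\ln|\mathcal Y|$ unless 3-SAT can be solved in randomised time $2^{O(N^{1/3})}$. The obstruction is the formation of one large class. Under a bound on the largest eigenvalue, the obstruction appears earlier, at $\frac23\ln n$, where a matching problem turns into a problem of packing triples.

Our algorithms compute the partition function and its gradient, but do not produce samples. Their exponents also grow as $\epsilon$ decreases. A rapidly mixing Markov chain for the same ranges could address both points. The spectral threshold with unrestricted negative eigenvalues remains open.

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237.

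Asano, T. (1970). Theorems on the partition functions of the Heisenberg ferromagnets. *J. Phys. Soc. Japan*, 29.

Bansal, N., Blum, A., & Chawla, S. (2004). Correlation clustering. *Machine Learning*, 56.

Barvinok, A. (2016). *Combinatorics and complexity of partition functions*. Springer.

Borgs, C., Chayes, J., Helmuth, T., Perkins, W., & Tetali, P. (2020). Efficient sampling and counting algorithms for the Potts model on $\mathbb Z^d$ at all temperatures. *STOC*.

Brydges, D., & Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48.

Eldan, R., Koehler, F., & Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182.

Galanis, A., Kalavasis, A., & Kandiros, A. V. (2024). On sampling from Ising models with spectral constraints. arXiv:2407.07645.

Galanis, A., Štefankovič, D., & Vigoda, E. (2026). Critical window for approximate counting in dense Ising models. arXiv:2603.21406.

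Goldberg, L. A., & Jerrum, M. (2012). Approximating the partition function of the ferromagnetic Potts model. *J. ACM*, 59.

Gruber, C., & Kunz, H. (1971). General properties of polymer systems. *Comm. Math. Phys.*, 22.

Heilmann, O., & Lieb, E. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25.

Jackson, B., Procacci, A., & Sokal, A. (2013). Complex zero-free regions at large $|q|$ for multivariate Tutte polynomials (alias Potts-model partition functions) with general complex edge weights. *J. Combin. Theory B*, 103. arXiv:0810.4703.

Jerrum, M., & Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.*, 18.

Kleitman, D., & Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41.

Koehler, F., Lee, H., & Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.

MIT Hardness Group et al. (2026). ETH is dead, long live SH. arXiv:2611.02650.

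Patel, V., & Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 46.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae*, 15.

Procacci, A., & Yuhjtman, S. (2017). Convergence of Mayer and virial expansions and the Penrose tree-graph identity. *Lett. Math. Phys.*, 107.

Stam, A. (1983). Generation of a random partition of a finite set by an urn model. *J. Combin. Theory A*, 35.

Vembu, S., Gärtner, T., & Boley, M. (2009). Probabilistic structured predictors. *UAI*. arXiv:1205.2610.

## A Counting the Extensions of a Small Partition

**Lemma A.1** *Fix $g\le2n^{1/8}$ points of $V$. Let $N_r$ be the number of equivalence relations on $V$ that induce a prescribed partition of these points into $r$ classes. Let $N_0$ be the number of equivalence relations on $n-g$ points. There is an integer $Q\sim n/\ln n$ such that $N_r=(1+o(1))N_0Q^r$, uniformly for $1\le r\le g$. Both $Q$ and $N_0$ are computable in polynomial time.*

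**Proof** The Bell number $N_0$ is computed by its usual recurrence. The argument for (1) gives $N_r/N_0=\sum_q\pi(q)(q)_r$, where $\pi$ is the probability distribution proportional to $q^{n-g}/q!$. Its successive ratios are
$$\frac{\pi(q+1)}{\pi(q)}=\frac{(1+1/q)^{n-g}}{q+1}.$$
Let $Q$ be the first $q$ at which this ratio is at most $1$. Taking logarithms shows that $Q\sim n/\ln n$.

The numerator decreases in $q$. Hence $\pi(q+1)/\pi(q)\le(Q+1)/(q+1)$ for $q\ge Q$, and $\pi(q-1)/\pi(q)\le q/Q$ for $q\le Q$. Beyond distance $n^{2/3}/2$ from $Q$, each outward step therefore multiplies $\pi$ by at most $1-n^{-1/3}$. For $D=|q-Q|\ge n^{2/3}$ we obtain
$$\pi(q)\frac{(q)_r}{Q^r}\le\exp\Big(-\frac D{3n^{1/3}}+\frac{rD}Q\Big).$$
Since $r/Q=o(n^{-1/3})$, these terms sum to $o(1)$, also for $r=0$. For $D<n^{2/3}$ we have $(q)_r/Q^r=1+o(1)$, because $r(D+r)/Q=o(1)$. □
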